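# Fast classification rates without large output classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a class of VC dimension $d$ whose members pairwise differ on at most $D$ points. Bousquet and Zhivotovskiy showed that, under Massart's margin condition with parameter $h$, an improper learner attains the excess risk $\tilde O(\frac{D}{nh})$ even if the Bayes classifier lies outside $\mathcal F$. For deterministic labels, Ben-David, Hanneke, Mansouri and Shaeiri recently lowered $D$ to $d^{2/3}D^{1/3}$. We ask how improper a learner must be to make such an improvement. We measure this by the VC dimension $k$ of the set of classifiers that the learner can return.

First, for every $d\ge2$ we construct a class on which every such learner has excess risk of order at least $D^{1-1/(2d)}/\big((512k\log_2 D)^{d/2}nh\big)$ for large $n$. Thus the linear dependence on $D$ is optimal, up to a factor $D^{o(1)}$, among all learners with $k=D^{o(1)}$, even without label noise. The proof combines structural Ramsey theory with the Loomis–Whitney inequality.

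Second, we show that $k=O(d)$ always suffices for the linear rate, and that $1-\frac1{2d}$ is the exact exponent for our class. Finally, on every non-degenerate class, the rate $D^{1/3}/n$ requires $k=\Omega(D^{2/3})$.

## 1 Introduction

In binary classification one observes $n$ independent copies of a pair $(X,Y)$ and competes with a fixed class $\mathcal F$. The quality of a classifier $\widehat f$ is measured by its excess risk
$$
\mathcal E(\widehat f)=R(\widehat f)-\inf_{f\in\mathcal F}R(f),\qquad R(f)=\Pr(f(X)\ne Y).
$$
If $\mathcal F$ has VC dimension $d$, then empirical risk minimization (ERM) satisfies, with probability at least $1-\delta$,
$$
\mathcal E(\widehat f)\lesssim\sqrt{\frac{d+\log\frac1\delta}{n}};\tag{1}
$$
see [7]. In the classical settings there is little reason to look outside $\mathcal F$. Up to logarithmic factors, ERM is minimax optimal under arbitrary noise, in the realizable case, and under Massart's condition with the Bayes classifier in $\mathcal F$ [18].

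The situation changes when the noise is bounded but the model is misspecified. Proper learners can then be stuck at the rate $1/\sqrt n$, while improper ones reach $1/n$ [6, 8]. A natural remedy is to learn within a moderately larger class. This paper shows how much that remedy can achieve in the worst case.

### 1.1 Rates for Classes of Finite Diameter

**Known results.** The *diameter* $D$ of $\mathcal F$ is the largest number of points on which two of its members disagree. If it is infinite, fast rates are impossible even for deterministic labels [6, 16]. If it is finite, the following is known at a constant confidence level.

- **Deterministic labels.** Ben-David and Urner [6] obtained the rate $\tilde O(D/n)$ by memorizing the sample.
- **Bounded noise.** Bousquet and Zhivotovskiy [8] obtained the rate $(d\log\frac nd+D)/(nh)$. Their learner abstains where two good members of $\mathcal F$ disagree, and then fills in that region point by point.
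- **A sublinear rate.** For $h=1$, Ben-David, Hanneke, Mansouri and Shaeiri [5] combined ERM with memorization to obtain $\tilde O(d^{2/3}D^{1/3}/n)$. They also proved that this is optimal up to logarithms.

**The output dimension.** All three algorithms can assign arbitrary labels to many individual points, so their outputs can form a far richer class than $\mathcal F$. We quantify this as follows.

**Definition 1.1.** A possibly randomized learner has *output dimension at most $k$* if some class $\mathcal G$ of VC dimension at most $k$ contains every classifier it can return. The class $\mathcal G$ may depend on $\mathcal F,n,h,\delta$, but not on the sample or on the learner's random bits.

The definition covers ERM and its regularized versions over any fixed class of VC dimension $k$. A majority vote of three members of $\mathcal F$ has output dimension $O(d)$. Table 1 summarizes our results.

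| Allowed outputs | Lower bound | Upper bound |
|---|---|---|
| Members of $\mathcal F$ | $\Omega(1/\sqrt n)$ [6] | $O(\sqrt{d/n})$ |
| Output dimension from $O(d)$ to $D^{o(1)}$ | $D^{1-o(1)}/(nh)$ if $d\to\infty$ (**Corollary 2.2**) | $\tilde O(D/(nh))$ (**Theorem 3.1**) |
| Unrestricted, $h=1$ | $\Omega(d^{2/3}D^{1/3}/n)$ [5] | $\tilde O(d^{2/3}D^{1/3}/n)$ [5] |

*Table 1. The excess risk for large $n$, in the worst case over classes of VC dimension at most $d$ and diameter at most $D$.*

### 1.2 Our Approach

The main lower bound rests on four observations.

1. **Fast rates need correlation with the labels.** When two members of $\mathcal F$ nearly tie, the learner cannot tell which is better. It has to make up the loss by correlating with the labels on their disagreement set. If some balanced labeling has correlation at most $\beta$ with every member of $\mathcal G$, the excess risk is of order at least $1/(\beta nh)$. Finding such a labeling is a discrepancy problem.
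2. **One disagreement set is not enough.** On a given set of $D$ points, the rows of a Hadamard matrix guarantee correlation $D^{-1/2}$ and have VC dimension $O(\log D)$. To pass $\sqrt D$, we must use that $\mathcal G$ has to serve all disagreement sets at once.
3. **Overlaps force consistent behavior.** Our disagreement sets are $d$-dimensional grids that overlap along axis-parallel flats. By a Ramsey theorem, there are grids in which the restriction of $\mathcal G$ to a flat depends only on how the points of that flat are ordered.
4. **Local twists make consistency costly.** We perturb the order inside small cells by random bits, in such a way that a hyperplane cannot see the bits of the direction transversal to it. We then show that a classifier compatible with all hyperplanes is orthogonal to the parity function on almost every cell.

### 1.3 Structure of the Paper

1. Section 2 states the lower bounds and the discrepancy result behind them.
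2. Section 3 gives upper bounds, obtained from the abstaining algorithm of [8].
3. Section 4 proves the main theorem, and Section 5 contains the other proofs.
4. Section 6 discusses related work and the questions we leave open.

### 1.4 Basic Notation and Setup

Labels and classifiers take values in $\{\pm1\}$, so that $R(f)=\frac12(1-\mathbb E[Yf(X)])$. The instance space is $\mathcal X$. A distribution has *margin at least $h$* if $|\mathbb E[Y\mid X]|\ge h$ almost surely. The case $h=1$ means deterministic labels. We never assume that the Bayes classifier is in $\mathcal F$. A *disagreement set* of $\mathcal F$ is a set $\{x:f(x)\ne f'(x)\}$ with $f,f'\in\mathcal F$.

We write $[s]=\{1,\dots,s\}$, and $\mathcal G|_T$ for the set of restrictions of members of $\mathcal G$ to $T$. By Sauer's lemma, a class of VC dimension at most $k$ has at most $(|T|+1)^k$ such restrictions. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. In upper bounds, $\log x$ stands for $\max\{\ln x,1\}$.

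## 2 Lower Bounds for Learners with a Small Output Class

We begin with the main result, which is proved in Section 4.

**Theorem 2.1.** *Let $d\ge2$ and $D\ge2^{d+1}$ be integers. There is a class $\mathcal F_{d,D}$ on a finite domain, of VC dimension at most $d$ and diameter at most $D$, with the following property. For all $k,n\ge1$, all $h\in(0,1]$ and every learner of output dimension at most $k$, there is a distribution with margin at least $h$ under which, with probability at least $\frac14$,*
$$
\mathcal E(\widehat f)\gtrsim\min\left\{\frac{D^{1-\frac1{2d}}}{(512\,k\log_2D)^{d/2}\;nh},\ \frac1{\sqrt n}\right\}.
$$

The second term cannot be removed, because of (1). The minimum equals the first term once $n\ge D^2/h^2$.

Already for $d=2$ and $h=1$, the theorem gives $D^{3/4}/(nk\log D)$ on a class whose unrestricted rate is $\tilde O(D^{1/3}/n)$. Letting $d$ grow, however slowly, brings the exponent to one.

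**Corollary 2.2.** *Let $d=d(D)\to\infty$ and $k=k(D)=D^{o(1)}$ as $D\to\infty$. There are classes of VC dimension at most $d$ and diameter at most $D$ such that the following holds for all $h\in(0,1]$ and $n\ge D^2/h^2$. Every learner of output dimension at most $k$ satisfies*
$$
\mathcal E(\widehat f)\ge\frac{D^{1-o(1)}}{nh}
$$
*with probability at least $\frac14$, under some distribution with margin at least $h$.*

So the exponent of $D$ in the bound of [8] cannot be lowered without a polynomially large output dimension. For example, take $h=1$ and $D=\lfloor\sqrt n\rfloor$. On these classes, learners of output dimension $n^{o(1)}$ have worst-case excess risk at least $n^{-1/2-o(1)}$, which is essentially the rate of ERM over $\mathcal F$. The learner of [5] attains $n^{-5/6+o(1)}$.

### 2.1 A Set System that Forces Low Discrepancy

Theorem 2.1 follows from a combinatorial statement.

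**Proposition 2.3.** *Let $d\ge2$ and $s\ge1$ be integers, and let $N=(2s)^d$. There is a family $\mathcal U$ of $N$-element subsets of a finite ground set such that $\mathcal U\cup\{\emptyset\}$ has VC dimension at most $d$ and the following holds.*

*Let $L\ge1$, and let $\mathcal G$ be a nonempty class of $\{\pm1\}$-valued functions on the ground set with at most $2^L$ restrictions to each member of $\mathcal U$. Then there are $U\in\mathcal U$ and $y:U\to\{\pm1\}$ such that*
$$
\sum_{x\in U}y(x)=0\qquad\text{and}\qquad\max_{g\in\mathcal G}\Big|\sum_{x\in U}y(x)g(x)\Big|\le(32L)^{d/2}N^{\frac1{2d}}.
$$

On any single $U$, there are $O(N)$ functions with discrepancy at least $\sqrt N$. The proposition says that such local families cannot be assembled into one class. Assembling them creates too many restrictions on the overlaps between members of $\mathcal U$.

### 2.2 A Lower Bound for Every Class

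A weaker bound holds without any special structure, even for a class with two elements.

**Theorem 2.4.** *Suppose that two members of $\mathcal F$ agree at some point and disagree on at least $D\ge2$ points. For all $k,n\ge1$, all $h\in(0,1]$ and every learner of output dimension at most $k$, there is a distribution with margin at least $h$ under which, with probability at least $\frac14$,*
$$
\mathcal E(\widehat f)\gtrsim\min\left\{\frac{\sqrt D}{k^{1/4}\,nh},\ \frac1{\sqrt n}\right\}.
$$

In particular, let $h=1$ and $n\ge D$. A learner that guarantees $\mathcal E(\widehat f)\le AD^{1/3}/n$ with probability above $\frac34$ must have output dimension $k\gtrsim D^{2/3}/A^4$.

## 3 Matching Upper Bounds

Parts (a) and (b) of the next theorem show that the exponents in Corollary 2.2 and Theorem 2.1 are sharp. Parts (c) and (d) explain why the construction has to be indirect.

**Theorem 3.1.** *Let $\mathcal F$ have VC dimension at most $d$ and diameter at most $D$, where $1\le d\le D$. Suppose that the margin is at least a known $h>0$, and put $V=d\log\frac nd+\log\frac1\delta$. Each bound below holds with probability at least $1-\delta$.*

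*(a) There is a learner of output dimension $O(d)$ with*
$$\mathcal E(\widehat f)\lesssim\frac Dd\cdot\frac V{nh}.$$

*(b) For $\mathcal F=\mathcal F_{d,D}$, there is a learner of output dimension $O(\log D)$ with*
$$\mathcal E(\widehat f)\lesssim D^{1-\frac1{2d}}\cdot\frac{V+\log D}{nh}.$$

*(c) There is a learner whose output is specified by two members of $\mathcal F$ and $O(\log D)$ further bits, with*
$$\mathcal E(\widehat f)\lesssim\sqrt D\cdot\frac{V+\log D}{nh}.$$

*(d) If $\mathcal X$ is finite and $r=\log D+\log\log|\mathcal X|$, there is a learner of output dimension $O(d+r)$ with*
$$\mathcal E(\widehat f)\lesssim\sqrt D\cdot\frac{V+r}{nh}.$$

By (c), outputs with very short descriptions relative to $\mathcal F$ always reach the exponent $\frac12$. Theorem 2.1 shows that these outputs need not fit into any class of small VC dimension.

For fixed $d$, comparing (d) with Theorem 2.1 at $h=1$ and $n=D^2$ gives $\log\log|\mathcal X|\ge D^{\Omega(1)}$. Any class with the property in Theorem 2.1 therefore needs a very large domain. The hard distributions, however, are supported on at most $D$ points.

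### 3.1 An Algorithm that Replaces Abstentions by a Weak Predictor

A family $\mathcal H$ of sign functions has *edge $\gamma\in(0,1]$* on a finite set $\Delta$ if
$$
\max_{\chi\in\mathcal H}\sum_{x\in\Delta}v_x\chi(x)\ge\gamma\|v\|_1\qquad\text{for all }v\in\mathbb R^\Delta .
$$
This is the weak learning condition behind the $\gamma$-VC dimension of [1].

We use Theorem 2.1 of [8] in the following form. Given $p\in(0,\frac14]$ and $2n$ examples, its algorithm selects $f_1,f_2\in\mathcal F$ and abstains on their disagreement set $\Delta$. With probability at least $1-\delta$,
$$
\frac{R(f_1)+R(f_2)}2-p\Pr(X\in\Delta)-\inf_{f\in\mathcal F}R(f)\lesssim\frac V{np}.\tag{2}
$$

> **Algorithm 3.2.** The input is a sample of size $3n$ and, for each disagreement set $\Delta$, a family $\mathcal H_\Delta$ with edge $\gamma$ on $\Delta$.
>
> - Run the algorithm of [8] with $p=\gamma h/4$ on the first $2n$ examples, obtaining $f_1$, $f_2$ and $\Delta$.
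> - For $\chi\in\mathcal H_\Delta$, let $g_\chi$ equal $f_1\chi$ on $\Delta$ and $f_1$ elsewhere.
> - Return a classifier $g_\chi$ with the fewest errors on the last $n$ examples.

**Proposition 3.3.** *If every $\mathcal H_\Delta$ has VC dimension at most $r$, then with probability at least $1-\delta$ the output of Algorithm 3.2 satisfies*
$$\mathcal E(\widehat f)\lesssim\frac{V+r}{\gamma nh}.$$
*If all the families $\mathcal H_\Delta$ are restrictions of one class $\mathcal H$ of VC dimension at most $r$, then the output dimension is $O(d+r)$.*

## 4 Proof of Theorem 2.1

Sections 4.1–4.3 prove Proposition 2.3. Section 4.4 converts it into a bound on the excess risk.

### 4.1 A Result from Structural Ramsey Theory

Fix $N$. A *structure* is a finite linearly ordered set with $N$ partial binary operations $\varphi_1,\dots,\varphi_N$. A subset is *closed* if it contains the value of every operation that is defined on a pair of its elements.

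An *embedding* is a strictly increasing map $\iota$ between structures such that $\varphi_j(\iota x,\iota x')$ is defined exactly when $\varphi_j(x,x')$ is, and then equals $\iota\varphi_j(x,x')$. The image of an embedding of $\mathbf A$ is a *copy* of $\mathbf A$. Copies are closed.

We use the Ramsey theorem for finite models of Hubička and Nešetřil [15]. The form below is also a special case of [12, Theorem 1.3].

**Theorem 4.1** ([15]). *For all structures $\mathbf A,\mathbf B$ and every $r\ge1$, there is a structure $\mathbf C$ with the following property. Whenever the copies of $\mathbf A$ in $\mathbf C$ are colored with $r$ colors, there is a copy of $\mathbf B$ in $\mathbf C$ inside which all copies of $\mathbf A$ have the same color.*

The theorem extends to finitely many structures $\mathbf A_1,\dots,\mathbf A_m$ at once. Put $\mathbf C_0=\mathbf B$, and obtain $\mathbf C_j$ by applying the theorem to $(\mathbf A_j,\mathbf C_{j-1})$. Given the colorings in $\mathbf C_m$, pass successively to copies of $\mathbf C_{m-1},\dots,\mathbf C_0$. In the final copy of $\mathbf B$, the color of a copy of $\mathbf A_j$ depends only on $j$.

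### 4.2 Twisted Grids

**The grid.** Let $\Omega=([s]\times\{0,1\})^d$, which has $N$ points. We write a point as $x=(c,u)$ with $c\in[s]^d$ and $u\in\{0,1\}^d$. Its $i$-th coordinate is $x_i=(c_i,u_i)$. The $2^d$ points with a common $c$ form a *cell*.

A *flat* is a set obtained by fixing the values of some coordinates $x_i$. Its dimension is the number of free coordinates. Let $\langle x,x'\rangle$ be the smallest flat containing $x$ and $x'$. Its free coordinates are those in which $x$ and $x'$ differ.

**The twists.** A *twist* $b$ assigns a vector $b(c)=(b_1(c),\dots,b_d(c))\in\{0,1\}^d$ to each $c\in[s]^d$. It defines a linear order $<_b$ on $\Omega$, in which points $(c,u)$ are compared lexicographically by their keys
$$
\big(c_1,\dots,c_d,\ u_1\oplus b_1(c),\dots,u_d\oplus b_d(c)\big).
$$
Here $\oplus$ is addition modulo two.

Let $\Omega_b$ be the structure on $(\Omega,<_b)$ in which $\varphi_j(x,x')$ is the $j$-th smallest point of $\langle x,x'\rangle$. The value is undefined if this flat has fewer than $j$ points.

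The nonempty closed subsets of $\Omega_b$ are exactly the flats. Flats are clearly closed. Conversely, let $K$ be a maximal flat inside a nonempty closed set $T$, and suppose that $x\in T\setminus K$. Choose $x'\in K$ that differs from $x$ in every free coordinate of $K$. Then $\langle x,x'\rangle\subseteq T$ contains both $K$ and $x$, contradicting maximality.

**The set system.** Let $\mathbf B$ be the disjoint union of all the structures $\Omega_b$, placed one after another. Its operations are undefined on pairs from different parts. Apply the extended Theorem 4.1 to $\mathbf B$ with $2^{2^N}$ colors, taking as $\mathbf A_1,\mathbf A_2,\dots$ all flats of all the $\Omega_b$. The resulting structure $\mathbf C$ is our ground set. Define
$$
\mathcal U=\{U\subseteq\mathbf C:\ U\text{ is a copy of }\Omega_b\text{ for some twist }b\}.
$$

**Lemma 4.2.** *The VC dimension of $\mathcal U\cup\{\emptyset\}$ is at most $d$.*

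*Proof.* Since $d\ge2$, it suffices to consider a shattered set $T$ with $|T|\ge3$. It lies in some $U\in\mathcal U$, which we identify with $\Omega_b$. Every member of $\mathcal U$ is closed, so it meets $U$ in a flat or in the empty set.

For each $x\in T$, some flat therefore contains $T\setminus\{x\}$ and misses $x$. Hence there is a coordinate $i(x)$ in which all points of $T\setminus\{x\}$ agree and $x$ differs from them. As $|T|\ge3$, one coordinate cannot single out two different points in this way. Thus $x\mapsto i(x)$ is injective, and $|T|\le d$. ∎

Now fix $\mathcal G$ as in Proposition 2.3. Color each copy $\{t_1<\dots<t_m\}$ of a flat in $\mathbf C$ by the set
$$\{(g(t_1),\dots,g(t_m)):g\in\mathcal G\}.$$
For each flat this uses at most $2^{2^N}$ colors. By the choice of $\mathbf C$, there are embeddings $\iota_b:\Omega_b\to\mathbf C$, one for each twist, such that isomorphic flats have images of the same color. This includes flats that belong to different twists. Put
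$$
\Lambda_b=\{g\circ\iota_b:g\in\mathcal G\}\subseteq\{\pm1\}^\Omega,\qquad\text{so that }|\Lambda_b|\le2^L.
$$

From now on the twist $b$ is uniformly random. For a flat $K$ and a function $g:K\to\{\pm1\}$, let
$$p_K(g)=\Pr\big(g\in\Lambda_b|_K\big).$$

**Lemma 4.3.** *Let $K$ be a flat and let $i\in[d]$.*

*(i) If coordinate $i$ is fixed on $K$, with $c_i=a$, then $\Lambda_b|_K$ depends only on the bits $b_j(c)$ with $j\ne i$ and $c_i=a$.*

*(ii) Suppose that coordinate $i$ is free on $K$. For $J\subseteq[s]$, let $\pi_J:K\to K$ flip $u_i$ at the points with $c_i\in J$. Then $p_K(g\circ\pi_J)=p_K(g)$ for every $g$.*

*Proof.* (i) Points of $K$ in different cells are compared without reference to $b$. Points of $K$ in the same cell share the value $u_i$, so their comparison does not involve $b_i(c)$. Two twists that agree on the stated bits therefore induce the same structure on $K$. The two images of $K$ then have the same color, which gives the claim.

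(ii) Obtain $b'$ from $b$ by flipping $b_i(c)$ whenever $c_i\in J$. The key of $\pi_Jx$ under $b'$ equals the key of $x$ under $b$. Also, $\pi_J$ only permutes the values of one coordinate, so it maps $\langle x,x'\rangle$ onto $\langle\pi_Jx,\pi_Jx'\rangle$.

Thus $\pi_J$ is an isomorphism from $K\subseteq\Omega_b$ to $K\subseteq\Omega_{b'}$. Equality of colors means that $g\circ\pi_J\in\Lambda_b|_K$ if and only if $g\in\Lambda_{b'}|_K$. Since $b'$ is also uniform, the claim follows. ∎

### 4.3 Counting Active Cells

Let $K$ be a flat of positive dimension. By a cell of $K$ we mean a nonempty intersection of $K$ with a cell of $\Omega$. A cell $Q$ of $K$ is *active* for $g:K\to\{\pm1\}$ if
$$
\sum_{(c,u)\in Q}(-1)^{u_1+\dots+u_d}\,g(c,u)\ne0.\tag{3}
$$
Let $w(g)$ be the number of active cells, and put $q=2(L+1)$. We first show that a fixed function with many active cells is unlikely to be available.

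**Lemma 4.4.** *If $K$ has dimension $m\ge1$, then every $g:K\to\{\pm1\}$ satisfies*
$$p_K(g)\le2^{\,L-w(g)/q^{m-1}}.$$

*Proof.* Fix a free coordinate $i$. Let $w_a$ be the number of active cells with $c_i=a$. Put $S=\{a:w_a>0\}$ and $t=|S|$.

The map $\pi_J$ reverses the sign of the sum (3) on the cells with $c_i\in J$, and preserves it on the others. So the $2^t$ functions $g\circ\pi_J$ with $J\subseteq S$ are distinct. By Lemma 4.3(ii), each belongs to $\Lambda_b|_K$ with probability $p_K(g)$. Since $\Lambda_b|_K$ has at most $2^L$ elements,
$$
p_K(g)\le2^{L-t}.\tag{4}
$$
If $m=1$, then $t=w(g)$ and we are done.

Let $m\ge2$, and assume the lemma in dimension $m-1$. Call the $2s$ flats obtained from $K$ by fixing $x_i$ its *slices*. A cell with $c_i=a$ splits into two halves, which lie in the slices $x_i=(a,0)$ and $x_i=(a,1)$. If the cell is active, so is at least one half. For each $a\in S$ we can therefore choose one of these two slices, $K_a$, with $w(g|_{K_a})\ge w_a/2$.

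By Lemma 4.3(i), the events $\{g|_{K_a}\in\Lambda_b|_{K_a}\}$ depend on disjoint sets of bits, so they are independent. The induction hypothesis gives
$$
p_K(g)\le\Pr\big(g|_{K'}\in\Lambda_b|_{K'}\text{ for every slice }K'\big)\le2^{\,tL-w(g)/(2q^{m-2})}.\tag{5}
$$
Multiply (5) by the $L$-th power of (4). The number $t$ cancels, leaving
$$p_K(g)^{L+1}\le2^{\,L^2-w(g)/(2q^{m-2})}.$$
Taking the root of order $L+1=q/2$ completes the induction. ∎

A union bound over all $2^N$ functions would now be far too wasteful. We use instead the Loomis–Whitney inequality [17]. It states that if $E_1,\dots,E_d$ are events in a product of $d$ finite uniform probability spaces, and $E_i$ does not depend on the $i$-th factor, then
$$
\Pr(E_1\cap\dots\cap E_d)\le\prod_{i=1}^d\Pr(E_i)^{1/(d-1)}.\tag{6}
$$

**Lemma 4.5.** *There is a twist $b$ for which every $g\in\Lambda_b$ has at most $W=2ds\,q^{d-1}$ active cells.*

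*Proof.* For $g:\Omega\to\{\pm1\}$, let $E_i(g)$ be the event that $g|_K\in\Lambda_b|_K$ for each of the $2s$ flats $K$ obtained by fixing $x_i$ alone. Let $p_i(g)$ be its probability.

These flats partition $\Omega$, and each carries at most $2^L$ restrictions. For every $b$, the event $E_i(g)$ thus holds for at most $2^{2sL}$ functions $g$. Hence
$$
\sum_gp_i(g)\le2^{2sL}.\tag{7}
$$

By Lemma 4.3(i), $E_i(g)$ does not depend on the block of bits $(b_i(c))_{c\in[s]^d}$. Moreover, $g\in\Lambda_b$ implies all $d$ events. By (6) and the inequality between the geometric and arithmetic means,
$$
\Pr(g\in\Lambda_b)\le p_d(g)^{1/(d-1)}\cdot\frac1{d-1}\sum_{i=1}^{d-1}p_i(g).
$$
Suppose that $w(g)>W$. The second inequality in (5), applied with $K=\Omega$, $i=d$ and $t\le s$, gives
$$p_d(g)\le2^{\,sL-dsq}\le2^{-(2d-1)sL}.$$
Summing over all such $g$ and using (7), we obtain
$$
\Pr\big(\exists g\in\Lambda_b:\ w(g)>W\big)\le2^{-\frac{2d-1}{d-1}sL}\cdot2^{2sL}=2^{-\frac{sL}{d-1}}<1.\qquad∎
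$$

*Proof of Proposition 2.3.* Lemma 4.2 bounds the VC dimension. Take the twist $b$ from Lemma 4.5, and identify $U=\iota_b(\Omega)$ with $\Omega$. Draw independent uniform signs $\tau_c$ and set
$$y(c,u)=\tau_c(-1)^{u_1+\dots+u_d}.$$
This labeling sums to zero on every cell.

For $g\in\Lambda_b$, only the active cells contribute to $\sum_xy(x)g(x)$. This is a sum of at most $W$ independent symmetric terms, each bounded by $2^d$. By Hoeffding's inequality, its absolute value exceeds $2^d\sqrt{Wq}$ with probability at most $2e^{-q/2}<2^{-L}$.

Since $|\Lambda_b|\le2^L$, some choice of signs works for all $g\in\Lambda_b$ at once. Finally, $d\le2^d$ and $q\le4L$ give
$$
2^d\sqrt{Wq}=2^d\sqrt d\;q^{d/2}\sqrt{2s}\le(32L)^{d/2}N^{\frac1{2d}}.\qquad∎
$$

### 4.4 From Discrepancy to the Excess Risk

We create a near tie between two classifiers on a region of small mass, in the spirit of [5, 6, 16]. The argument is stated so that it also applies to Theorem 2.4.

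Suppose that $f_{+1},f_{-1}\in\mathcal F$ agree at $x_0$ and disagree at $2M$ distinct points $x_{i,z}$, where $i\in[M]$ and $z\in\{\pm1\}$. Flipping the label and all predictions at a point changes neither risks, margins nor VC dimensions. We may thus assume that $f_\theta(x_{i,z})=\theta$.

Fix $\beta\in(0,\frac1{32}]$ and put
$$
\varepsilon=\max\Big\{32\beta h,\frac1{5\sqrt n}\Big\},\qquad\rho=\frac1{25n\varepsilon^2},\qquad\kappa=\min\{1,h+\varepsilon\}.
$$
All three numbers lie in $(0,1]$, and
$$\kappa\beta\le h\beta+\varepsilon\beta\le\varepsilon/16.\tag{8}$$

For $\theta\in\{\pm1\}$ and $\sigma\in\{\pm1\}^M$, define a distribution $P_{\theta,\sigma}$ as follows.

- With probability $1-\rho$, let $X=x_0$ and $Y=f_{+1}(x_0)$.
- Otherwise, draw independently a uniform index $I\in[M]$, a sign $Y$ with mean $\theta\varepsilon$, and a sign $Z$ with mean $\kappa$. Let $X=x_{I,\sigma_IYZ}$.

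A direct computation gives
$$
\Pr(X=x_{i,z})=\frac{\rho(1+z\sigma_i\theta\varepsilon\kappa)}{2M},\qquad\mathbb E\big[Y\mathbb 1[X=x_{i,z}]\big]=\frac{\rho(\theta\varepsilon+z\sigma_i\kappa)}{2M}.\tag{9}
$$
At these points $|\mathbb E[Y\mid X]|$ equals $\frac{\kappa+\varepsilon}{1+\varepsilon\kappa}$ or $\frac{\kappa-\varepsilon}{1-\varepsilon\kappa}$. If $\kappa=1$, it is one almost surely. Otherwise it is at least $\kappa-\varepsilon=h$. So the margin is at least $h$.

For a classifier $g$, put
$$
\mu(g)=\frac1{2M}\sum_{i,z}g(x_{i,z}),\qquad\Gamma_\sigma(g)=\frac1{2M}\sum_{i,z}z\sigma_i\,g(x_{i,z}).
$$

**Lemma 4.6.** *Let $\theta$ be uniform, and let $\sigma$ be independent of $\theta$ with any distribution. Draw the sample from $P_{\theta,\sigma}$. If a learner satisfies $\mathbb E|\Gamma_\sigma(\widehat f)|\le\beta$, then for some fixed $(\theta,\sigma)$, with probability at least $\frac14$,*
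$$
\mathcal E(\widehat f)\gtrsim\min\Big\{\frac1{\beta nh},\frac1{\sqrt n}\Big\}.\tag{10}
$$
*For $\beta>\frac1{32}$, every learner satisfies (10) with probability at least $\frac14$ under some distribution with margin at least $h$.*

*Proof.* By (9), and since $f_\theta$ is correct at $x_0$, every classifier $g$ satisfies
$$
\mathcal E(g)\ge R(g)-R(f_\theta)\ge\frac\rho2\big(\varepsilon-\varepsilon\theta\mu(g)-\kappa\Gamma_\sigma(g)\big).\tag{11}
$$

Fix $\sigma$, and let $Q$ be the average of $P_{+1,\sigma}$ and $P_{-1,\sigma}$. The density of $P_{\theta,\sigma}$ with respect to $Q$ is $1$ at $x_0$ and $1+\theta\varepsilon Y$ elsewhere. Therefore
$$\chi^2(P_{\theta,\sigma}^n\,\|\,Q^n)=(1+\rho\varepsilon^2)^n-1\le e^{1/25}-1\le\tfrac1{16}.$$
Each of the two sample laws is thus within total variation distance $\frac18$ of $Q^n$, so they are within $\frac14$ of each other. It follows that $\Pr(\theta\mu(\widehat f)\le0)\ge\frac38$.

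By (8) and Markov's inequality, $\Pr(\kappa|\Gamma_\sigma(\widehat f)|>\varepsilon/2)\le\frac18$. With probability at least $\frac14$, inequality (11) then gives
$$\mathcal E(\widehat f)\ge\frac{\rho\varepsilon}4=\frac1{100n\varepsilon}.$$
This is (10). By averaging, it holds with the same probability for some fixed $(\theta,\sigma)$.

If $\beta>\frac1{32}$, take instead $\varepsilon=\max\{h,\frac1{5\sqrt n}\}$ and $\rho=\frac1{25n\varepsilon^2}$. Put the whole mass $\rho$ on $x_{1,1}$, with a label of mean $\theta\varepsilon$. The same total variation bound shows that, for some $\theta$, we have $\widehat f(x_{1,1})\ne\theta$ with probability at least $\frac38$. In that event $\mathcal E(\widehat f)\ge\rho\varepsilon$, which implies (10). ∎

*Proof of Theorem 2.1.* Let $s=\lfloor\frac12(D/2)^{1/d}\rfloor\ge1$. Then $N=(2s)^d$ satisfies $D/4^d\le N\le D/2$. Add a new point $x_0$ to the ground set of Proposition 2.3.

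For each $U\in\mathcal U\cup\{\emptyset\}$, take the classifier equal to $+1$ on $U$ and to $-1$ elsewhere. These classifiers form $\mathcal F_{d,D}$. Its VC dimension is at most $d$, and its diameter is at most $2N\le D$.

Let $\mathcal G$ be a class of VC dimension at most $k$ that contains the learner's outputs. By Sauer's lemma, Proposition 2.3 applies with $L=k\log_2D$. It gives a set $U$ and a balanced labeling $y$.

Put $M=N/2$, and name the points of $U$ so that $y(x_{i,z})=z$. Let $f_{+1}$ and $f_{-1}$ correspond to $U$ and $\emptyset$, and take $\sigma=(1,\dots,1)$. Every $g\in\mathcal G$ satisfies
$$
|\Gamma_\sigma(g)|\le(32L)^{d/2}N^{-1+\frac1{2d}}\le(512L)^{d/2}D^{-1+\frac1{2d}}.
$$
Apply Lemma 4.6 with $\beta$ equal to the right-hand side. ∎

## 5 Remaining Proofs

### 5.1 Proof of Corollary 2.2

Put $\lambda=\ln D/\ln(512k\log_2D)$, which tends to infinity. Let $d'=\min\{d,\lfloor\sqrt\lambda\rfloor\}$. Then $d'\to\infty$, and $D\ge2^{d'+1}$ for large $D$. Moreover,
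$$(512k\log_2D)^{d'/2}=D^{d'/(2\lambda)}\le D^{1/(2d')}.$$
For $n\ge D^2/h^2$, Theorem 2.1 applied to $\mathcal F_{d',D}$ gives $\mathcal E(\widehat f)\gtrsim D^{1-1/d'}/(nh)$. ∎

### 5.2 Proof of Theorem 2.4

We use a standard bound on weighted Rademacher averages. If $\mathcal G$ has VC dimension at most $k$ and the $\tau_i$ are independent uniform signs, then for all points $t_i$ and weights $v_i$,
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\tau_iv_ig(t_i)\Big|\le C_0\sqrt k\,\|v\|_2,\tag{12}
$$
where $C_0$ is an absolute constant. This is Dudley's entropy bound, combined with Haussler's covering estimate [14] for the probability measure proportional to $v_i^2$.

Apply Section 4.4 with $M=\lfloor D/2\rfloor$, with $\sigma$ uniform, and with
$$\beta=\frac{C_1k^{1/4}}{\sqrt M},\qquad C_1=\max\{2,\sqrt{2C_0}\}.$$
By Lemma 4.6, it suffices to prove $\mathbb E|\Gamma_\sigma(\widehat f)|\le\beta$ when $\beta\le\frac1{32}$. Write $a_i(g)=\frac12(g(x_{i,1})-g(x_{i,-1}))$, so that $M\Gamma_\sigma(g)=\sum_i\sigma_ia_i(g)$.

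An example $(x_{i,z},y)$ carries the same information as the triple $(i,y,zy)$. The product $zy=\sigma_iZ$ is the only part that involves $\sigma$. Condition on everything in the sample except these products, and let $n_i$ be the number of examples with index $i$.

The posterior mean $\xi_i$ of $\sigma_i$ given the sample is an odd function of the $n_i$ products observed at index $i$. So the $\xi_i$ are conditionally independent and symmetric. Let $p_\pm$ be the probability mass functions of these products given $\sigma_i=\pm1$. Then
$$
\mathbb E[\xi_i^2\mid n_i]=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2=2-2(1-\kappa^2)^{n_i/2}\le2n_i\kappa^2.
$$
Using (8), we obtain
$$\mathbb E\|\xi\|_2^2\le2n\rho\kappa^2=\frac{2\kappa^2}{25\varepsilon^2}\le\frac1{\beta^2}.$$
By symmetry, (12) and Jensen's inequality,
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\xi_ia_i(g)\Big|\le\frac{C_0\sqrt k}\beta.
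$$

Given the sample and the learner's random bits, the $\sigma_i$ are independent with means $\xi_i$. Hence $\mathbb E\big|\sum_i(\sigma_i-\xi_i)a_i(\widehat f)\big|\le\sqrt M$. Altogether,
$$
\mathbb E|\Gamma_\sigma(\widehat f)|\le\frac1{\sqrt M}+\frac{C_0\sqrt k}{\beta M}\le\beta.\qquad∎
$$

### 5.3 Proof of Proposition 3.3

Condition on the first $2n$ examples, and put $\nu=\Pr(X\in\Delta)$. For $x\in\Delta$, let
$$v_x=f_1(x)\,\mathbb E\big[Y\mathbb 1[X=x]\big].$$
The margin condition gives $\|v\|_1\ge h\nu$. Also,
$$R(g_\chi)=\frac{R(f_1)+R(f_2)}2-\frac12\sum_{x\in\Delta}v_x\chi(x).$$
By the edge property,
$$
\min_\chi R(g_\chi)\le\frac{R(f_1)+R(f_2)}2-2p\nu.\tag{13}
$$

Put $\alpha^2=(r+\log\frac3\delta)/n$. All candidates agree outside $\Delta$. If $\nu\le8\alpha^2$, their risks therefore differ by at most $8\alpha^2$.

Otherwise, by Chernoff's bound, at least $n\nu/2$ of the last $n$ examples fall in $\Delta$, except with probability $\delta/3$. We then apply (1) to the conditional distribution on $\Delta$. In both cases, with probability at least $1-2\delta/3$,
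$$
R(\widehat f)-\min_\chi R(g_\chi)\le C(\alpha\sqrt\nu+\alpha^2)\le p\nu+\frac{C'\alpha^2}p
$$
for absolute constants $C,C'$. Adding (13) and (2), the latter at confidence $\delta/3$, proves the risk bound.

Finally, suppose that all $\mathcal H_\Delta$ come from one class $\mathcal H$. Then $g_\chi$ equals $f_1$ where $\chi=1$ and $f_2$ where $\chi=-1$. By Sauer's lemma, the outputs have at most $(em/(d+r))^{3(d+r)}$ restrictions to any $m\ge d+r$ points. This is less than $2^m$ when $m$ is a large enough multiple of $d+r$. ∎

### 5.4 Proof of Theorem 3.1

We choose suitable families in Proposition 3.3. Splitting the sample into three parts affects only the constants.

First note that every set of $m$ points carries a family of fewer than $4m$ sign vectors with edge $m^{-1/2}$. Take $m$ columns of a Sylvester–Hadamard matrix of order less than $2m$, and use the rows and their negatives. The columns are orthogonal, so the average of $\langle v,\chi\rangle^2$ over the rows is $\|v\|_2^2\ge\|v\|_1^2/m$. We fix one such *Hadamard family* for each finite set.

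**(a)** Let $\mathcal H$ consist of the functions that take the value $-1$ at no more than $d$ points, together with their negatives. Its VC dimension is at most $2d+1$.

Let $v\in\mathbb R^\Delta$. Its $\min\{d,|\Delta|\}$ entries of largest absolute value carry at least a fraction $d/D$ of $\|v\|_1$. Keeping those of one sign gives a set $T$ with $|T|\le d$ and
$$\Big|\sum_{x\in T}v_x\Big|\ge\frac d{2D}\|v\|_1.$$
The inner products of $v$ with the functions $1$ and $1-2\cdot\mathbb 1_T$ differ by $2\sum_{x\in T}v_x$. One of them therefore has absolute value at least $\frac d{2D}\|v\|_1$. So $\mathcal H$ has edge $\frac d{2D}$.

**(b)** Call a subset of $\mathbf C$ a *line* if it is the image of a one-dimensional flat under an embedding of some $\Omega_b$. A line is the smallest closed set containing any two of its points. Hence distinct lines share at most one point.

Let $\mathcal H^+$ consist of the functions that agree on some line with a member of its Hadamard family, and equal $1$ off that line. Put $\mathcal H=\mathcal H^+\cup(-\mathcal H^+)$.

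A nonempty set shattered by $\mathcal H^+$ receives the pattern $(-1,\dots,-1)$, so it lies in a line $\ell$. The functions built from $\ell$ give fewer than $8s$ restrictions to $\ell$. Those built from other lines give at most $2s+1$. Thus $\mathcal H^+$, and with it $\mathcal H$, has VC dimension $O(\log D)$.

A disagreement set lies in the union of two members of $\mathcal U$, so it is covered by $N/s$ lines. Extend $v$ by zero outside the disagreement set. One of these lines carries at least a fraction $s/N$ of $\|v\|_1$.

Use the best Hadamard vector on this line, and choose the constant sign off the line so that its contribution is nonnegative. This gives the edge
$$\frac s{N\sqrt{2s}}=\frac12N^{-1+\frac1{2d}}\ge\frac12D^{-1+\frac1{2d}}.$$
Since $d\le\log_2D$, the output dimension is $O(\log D)$.

**(c)** Let $\mathcal H_\Delta$ be the Hadamard family of $\Delta$. It has edge $D^{-1/2}$ and fewer than $4D$ members. The output is determined by $f_1$, $f_2$ and the index of $\chi$.

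**(d)** Choose $m=O(D^2\log|\mathcal X|)$ uniformly random functions $\chi_1,\dots,\chi_m:\mathcal X\to\{\pm1\}$. By Hoeffding's inequality and a union bound, with positive probability
$$\Big|\frac1m\sum_j\chi_j(x)\chi_j(x')\Big|\le\frac1{2D}\qquad\text{for all }x\ne x'.$$
Fix such a choice. For every $v$ supported on at most $D$ points,
$$
\frac1m\sum_j\langle v,\chi_j\rangle^2\ge\|v\|_2^2-\frac{\|v\|_1^2}{2D}\ge\frac{\|v\|_1^2}{2D}.
$$
So $\mathcal H=\{\pm\chi_j\}$ has edge $(2D)^{-1/2}$ on every disagreement set. Its VC dimension is at most $\log_2(2m)\lesssim r$. ∎

## 6 Related Work

**Improper learning.** Ben-David and Urner [6] showed that proper learners can have slow rates under deterministic labels, and the lower bound of [5] applies to all learners. To our knowledge, nothing stronger than the latter was known for improper learners with a restricted output class. In agnostic classification without noise assumptions, properness is known to cost a logarithmic factor [13].

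Larger separations were known in other models. Optimal multiclass learners may have to be improper [11]. Closest in spirit is the work of Alon, Hanneke, Holzman and Moran [2], who found *partial* classes of VC dimension one that cannot be learned with outputs in any VC class. Our class is an ordinary finite binary class, and the separation appears in the rate.

**Discrepancy and weak learning.** The link between the edge of a VC class and its discrepancy, along with the use of Hadamard matrices in this context, appears in Alon, Gonen, Hazan and Moran [1]; see also [10]. Those works ask how large a single set can be if a class has a given edge on it.

On a single set of $N$ points, a class of VC dimension $k\ge2$ has discrepancy $O_k(N^{1/2-1/(2k)})$ [19]. This exponent tends to $\frac12$ as $k$ grows. In Proposition 2.3 the set is chosen from $\mathcal U$ after the class is fixed, and the exponent $\frac1{2d}$ does not depend on $k$.

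**Ramsey arguments and random output classes.** Ramsey's theorem was used to put a learner in a canonical form in the lower bound of [3] for privately learning thresholds. We need the version with operations [12, 15], because it controls how copies intersect and so keeps the VC dimension bounded. Our locally invisible flips are loosely modeled on the construction of Cai, Fürer and Immerman [9].

The term $\log\log|\mathcal X|$ in Theorem 3.1(d) comes from a derandomization in the style of Newman [20]. A similar term relates deterministic and probabilistic representations of a class in [4]. If $\mathcal G$ could be drawn at random, the functions in the proof of part (d) would only need to work on the one set $\Delta$, and the dependence on $|\mathcal X|$ would disappear. Theorem 2.1 is therefore specifically about fixed output classes.

**Remaining questions.** We have determined the worst-case exponent of $D$ when $d\to\infty$, and the exact exponent for each class $\mathcal F_{d,D}$. We do not know whether $1-\frac1{2d}$ is the worst exponent among all classes of a fixed VC dimension $d$. We also leave open the full trade-off when $k$ is a fixed power of $D$.
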